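\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\pen}{pen}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Superfast Iterative Refinement of Low Rank Approximation\\
with No Spectral Gap and at Optimal Sampling Cost}
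\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A near-optimal rank-$r$ approximation of an arbitrary matrix cannot be
computed from a small fraction of its entries. Luan and Pan gave an
algorithm that reads few entries and refines a crude approximation to the
top left singular space. They assume that the initial principal angle
distance and the ratio $\sigma_{r+1}/\sigma_r$ are both at most $1/2$, and
they sample order of $r^2/\epsilon^2$ rows and columns per iteration.
We remove the assumption on the singular values, allow any fixed initial
distance below 1, and find the optimal cost. Our algorithm outputs a
rank-$r$ matrix whose squared Frobenius error is within a factor of
$1+\epsilon$ from optimal. It reads $O(r\log 2r+r/\epsilon^2)$ rows and
columns in total, and only $O(r\log 2r+r/(\epsilon g))$ if the relative gap
is at least $g\ge\epsilon$. We prove that both bounds are optimal up to a
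constant factor, even among adaptive algorithms that read individual entries.
\end{abstract}

\noindent{\bf Abbreviations and Pointers}
\smallskip

ALS, Alternating Least Squares (Sec.~\ref{sals})

LRA, Low Rank Approximation (Sec.~\ref{sopt})

\medskip
\noindent{\bf Definitions and Pointers}
\smallskip

$\delta$, $g$, bounds on the initial distance and on the gap (Def.~\ref{dadm})

$\gamma$, $\cN$, the effective gap and the sampling cost (Eqn.~(\ref{eN}))

$A$, $W_A$, $\kappa$, $\mu$, $E$, $P_Y$, $\lesssim$ (Sec.~\ref{sprel})

$\opt$, $\ex(Z)$, $\lambda_i$, $\Gamma$ (Sec.~\ref{sopt})

$M\odot_bQ$, a sampled product (Sec.~\ref{sprod})

\section{Introduction}

\subsection{Superfast LRA: motivation}

Following \cite{LP}, call a matrix algorithm {\em superfast} if its time and
memory are much smaller than the number of input entries. Such an algorithm
can overlook a single huge entry, and so it needs some information about its
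input in order to compute a good {\em Low Rank Approximation (LRA)}. One kind
of information is structure, such as positive semidefiniteness. Another kind
is a rough idea of the answer, obtained, say, from a coarser discretization
or from an earlier version of the data. We determine how many entries must
be read when information of this second kind is available.

\subsection{Some background and the known refinement theorem}

Let $M\in\RR^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$,
let $1\le r<\min\{m,n\}$, and let $M_r=U\Sigma V^T$ be its SVD truncated to
rank $r$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius
norms. The {\em Principal Angle Distance} $\dist(G,H)$ between two matrices
of rank $r$ is the sine of the largest principal angle between their ranges.
It is a metric on the $r$-dimensional subspaces.

Luan and Pan combine the {\em Alternating Least Squares (ALS)} method with
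the leverage score sampling of \cite{DMM08}. Their Main Theorem
\cite[Thm.~5.2]{LP} assumes an initial matrix $A_0\in\RR^{m\times r}$ and
\[
\dist(A_0,U)\le\tfrac12,\qquad \sigma_{r+1}\le\tfrac12\sigma_r,\qquad
\epsilon\le(8\theta)^{-2}\quad\text{for}\quad
\theta:=\|M-M_r\|_F/\sigma_{r+1}.
\]
It states that $\tau=O(\log(1/\epsilon))$ iterations reduce the distance to
$4\theta\sqrt\epsilon$ with probability at least $1-2\tau\xi$. Every
iteration samples at least $1296\,r^2\epsilon^{-2}\xi^{-4}$ rows and as many
columns. In their Conclusions they ask whether the assumptions can be relaxed.

\subsection{Superfast refinement with no gap: our results}

\begin{definition}\label{dadm}
Let $0<\delta<1$ and $0\le g<1$. A pair $(M,A_0)$ is
{\em $(\delta,g)$-admissible} if $\sigma_{r+1}\le(1-g)\sigma_r$,
$\rank(A_0)=r$, and $\dist(A_0,U)\le\delta$ for some choice of the SVD of $M$.
\end{definition}

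For $g=0$ nothing is assumed about $M$. We seek a matrix $Z$ such that
\begin{equation}\label{egoal}
\rank(Z)\le r,\qquad \|M-Z\|_F^2\le(1+\epsilon)\|M-M_r\|_F^2 .
\end{equation}
Fix any $\delta<1$ and write
\begin{equation}\label{eN}
\gamma:=\max\{g,\epsilon\},\qquad \cN:=r\log_2(2r)+\frac r{\epsilon\gamma}.
\end{equation}

Our Main Theorem (Thm.~\ref{tmain}) achieves (\ref{egoal}) with probability
at least $0.9$ by reading $O(\cN)$ rows and columns in total. This number
does not depend on $m$, $n$, $\theta$, $\sigma_1/\sigma_r$, or the coherence
of $M$. Conversely, for $n\ge m\ge4\cN$, $g\le1/2$, and small $\epsilon$,
every algorithm must read $\Omega(n\cN)$ entries (Thm.~\ref{tlow}). Hence
for $n\times n$ matrices the optimal number of entries read is
\[
\Theta\Big(nr\Big(\log 2r+\frac1{\epsilon\max\{g,\epsilon\}}\Big)\Big).
\]
For the distance bound $4\theta\sqrt\epsilon$ of \cite{LP} we obtain the
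following comparison.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & \cite[Thm.~5.2]{LP} & Cor.~\ref{cdist}\\ \hline
initial distance & at most $1/2$ & any fixed $\delta<1$\\
gap & $g=1/2$ & any $g>0$\\
accuracy & $\epsilon\le(8\theta)^{-2}$ & $\epsilon\le1/2$\\
failure probability & $2\tau\xi$ & $\xi$\\
rows and columns read & $O(\tau r^2\epsilon^{-2}\xi^{-4})$ &
$O\big((r\log2r+rg^{-2}\epsilon^{-1})\log\frac2\xi\big)$
\end{tabular}
\end{center}

\subsection{Our approach}

Our algorithm differs from that of \cite{LP}, although it also alternates
between leverage score samples of rows and of columns. With $O(r/\epsilon)$
samples we can estimate a product $MQ$, for $Q$ with $O(r)$ orthonormal
columns, without bias and with mean squared error
$\epsilon\|M-M_r\|_F^2$. This error can exceed not only the gap but
$\sigma_r$ itself. So we do not try to keep the whole iterate close to
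$\range(U)$. We let the iterations lose some directions, and we count these
directions (Lemma~\ref{ltrack}).

A long run of iterations separates close singular values but may lose many
directions. A short run resolves less, but can afford larger samples and
loses fewer directions. We perform runs of geometrically decreasing lengths
and prove that their outputs together span a near-optimal LRA, whose
components outside the outputs of the long runs are under control
(Lemma~\ref{lspan}). A penalized truncated SVD extracts such an LRA, and the
costs of all stages add up as geometric series.

\subsection{Related Works}

The closest work is \cite{LP}; another approach to superfast refinement
appears in \cite{PLG}. Sampling for least squares has been improved since
\cite{DMM08}: $O(r/\epsilon)$ rows suffice \cite{CP19}, and
$O(r\log r+r/\epsilon)$ rows yield an unbiased solution \cite{DWH22}. These
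results make a single ALS step cheaper. They compete, however, with the best
approximation {\em in the given subspace}, whose error can be arbitrarily
larger than $\|M-M_r\|_F$ for an admissible pair.

For positive semidefinite matrices, (\ref{egoal}) can be achieved from
$\widetilde O(nr/\epsilon)$ entries with no initial approximation, and this
is nearly optimal \cite{MW17,BCW20}. The sublinear algorithms of
\cite{CD13,CY24} assume incoherence or sparsity of the factors. The sampled
ALS method of \cite{BJS15} reads the entire matrix to compute its
probabilities. The paper \cite{BMR26} approximates eigenvectors from sampled
columns with an additive error, assuming bounded entries or access to column
norms, and proves an $\Omega(n/\epsilon^2)$ lower bound for that problem.
We know of no earlier sublinear algorithm achieving (\ref{egoal}) for all
$(\delta,0)$-admissible pairs.

Our iterations are an instance of the noisy power method. Its analysis in
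\cite{HP14} requires noise that is small in the spectral norm compared with
the gap. Unbiased noise is exploited in streaming Principal Component
Analysis, with a gap \cite{HNW21} and without it \cite{AL17,GKTY26}. We
share with these works the use of tangents of principal angles, but have
only a second moment bound on our noise and need a relative error bound.

We borrow several tools. Sec.~\ref{scrude} adapts the golfing scheme of Gross
\cite{G11}. Sec.~\ref{sprod} uses the standard device of control variates.
Sec.~\ref{sdom} follows the pattern of Wedin's $\sin\Theta$ argument
\cite{W72}. Lemma~\ref{lcl} is a form of an inequality of Cheng and Liu
\cite{CL26} from quantum hypothesis testing.

\subsection{Organization of the paper}

Sec.~\ref{sback} collects notation and basic facts. Sec.~\ref{sinit}
describes two initialization steps, and Sec.~\ref{sals} studies one run of
sampled ALS iterations. Sec.~\ref{sref} contains the refinement algorithm and
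the Main Theorem. Sec.~\ref{slow} proves the lower bound, and
Sec.~\ref{sconc} lists open questions. Appendix~\ref{app} proves
Lemma~\ref{lcl}.

\section{Background}\label{sback}

\subsection{Linear algebra preliminaries}\label{sprel}

Through Sec.~\ref{sref} the pair $(M,A_0)$ is $(\delta,g)$-admissible,
$0<\epsilon\le1/2$, and arithmetic is exact. The notation $a\lesssim b$
means $a\le Cb$ for $C$ {\em depending only on $\delta$}; the same applies to
$O(\cdot)$.

$P_Y$ is the orthogonal projector onto $\range(Y)$, and $\orth(Y)$ is an
orthonormal basis of that range. $Y^+$ is the pseudo inverse, $Y_r$ is a
rank-$r$ truncation of the SVD, $\|Y\|_*$ is the nuclear norm, and
$\langle Y,Z\rangle:=\tr(Y^TZ)$. For a symmetric $H$ we obtain $H_+$ by
replacing its negative eigenvalues with 0. We use the inequalities
$|\langle Y,Z\rangle|\le\|Y\|\,\|Z\|_*$ and $\|YZ\|_*\le\|Y\|_F\|Z\|_F$ and
Mirsky's inequality $\sum_i(\sigma_i(Y)-\sigma_i(Z))^2\le\|Y-Z\|_F^2$.

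Let $u_1,\dots,u_m$ be the left singular vectors of $M$, with $\sigma_i:=0$
for $i>\min\{m,n\}$. Write
\[
\mu:=\sigma_r,\quad E:=M-M_r,\quad A:=\orth(A_0),\quad
\kappa:=(1-\delta^2)^{-1/2},\quad W_A:=A(U^TA)^{-1}.
\]
The singular values of $U^TA$ are the cosines of the principal angles. Hence
\begin{equation}\label{ewarm}
U^TW_A=I,\qquad \|W_A\|=\|(U^TA)^{-1}\|\le\kappa,\qquad \|I-W_AU^T\|\le\kappa .
\end{equation}
For the last bound write $W_A=U+T_A$ with $U^TT_A=0$. The product of
$I-W_AU^T$ and its transpose is $I-UU^T+T_AT_A^T$, whose norm is at most
$1+\|T_A\|^2=\|W_A\|^2$.

\subsection{Optimal LRA and excess error}\label{sopt}

Write $\opt:=\|E\|_F^2$ and $\ex(Z):=\|M-Z\|_F^2-\opt$. By the Eckart--Young
theorem, $\ex(Z)\ge0$ if $\rank(Z)\le r$. Further write
\[
\lambda_i:=\sigma_i^2-\mu^2\ \ (i\le r),\qquad \Gamma:=(\mu^2I-MM^T)_+,
\]
so that $MM^T-\mu^2I=\sum_{i\le r}\lambda_iu_iu_i^T-\Gamma$, $\Gamma U=0$,
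and $\|\Gamma\|\le\mu^2$. Every orthogonal projector $P$ of rank $r$ satisfies
\begin{equation}\label{eproj}
\ex(PM)=\sum_{i\le r}\lambda_i-\tr\big(P(MM^T-\mu^2I)\big)
=\sum_{i\le r}\lambda_i\|(I-P)u_i\|^2+\tr(P\Gamma).
\end{equation}

\begin{lemma}\label{lgrow}
Let $\rank(Z)\le r$. Then

{\rm(a)} $g\|Z-M_r\|_F^2\le\ex(Z)$ and
$\gamma\|Z-M_r\|_F^2\le2\ex(Z)+4\epsilon\,\opt$;

{\rm(b)} $\range([A~Z])$ contains the columns of a matrix $U+T$ with
$U^TT=0$, $\|T\|\le\kappa$, and $\mu\|T\|_F\le\kappa\|Z-M_r\|_F$.
\end{lemma}

\begin{proof}
(a) $M_r$ is also an optimal rank-$r$ approximation of $M_r+E/(1-g)$.
Therefore $2\langle E,M_r-Z\rangle\ge-(1-g)\|M_r-Z\|_F^2$. Substitute this
into $\ex(Z)=\|M_r-Z\|_F^2+2\langle E,M_r-Z\rangle$ to obtain the first
bound. The second one follows from it if $\gamma=g$, and from
$\|Z-M_r\|_F^2\le2\ex(Z)+4\,\opt$ if $\gamma=\epsilon$.

(b) Let $T:=-(I-W_AU^T)(I-P_Z)U$. Then $U+T=P_ZU+W_AU^T(I-P_Z)U$. Apply
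(\ref{ewarm}) and the bounds
$\mu\|(I-P_Z)U\|_F\le\|(I-P_Z)M_r\|_F\le\|Z-M_r\|_F$.
\end{proof}

The next lemma allows us to approximate every $u_i$ separately, with no
concern about orthogonality of the approximations.

\begin{lemma}[cf.\ {\cite[Thm.~3.1]{CL26}}]\label{lcl}
Let $u_1,\dots,u_r$ be orthonormal, $\lambda_i\ge0$, $H\succeq0$, and
$\Psi=\sum_i\lambda_iu_iu_i^T-H$. Let $P$ be an orthogonal projector and
$w_1,\dots,w_r\in\range(P)$. Then
\[
\sum_i\lambda_i-\tr\big((P\Psi P)_+\big)\le
8\sum_i\big(\lambda_i\|u_i-w_i\|^2+w_i^THw_i\big).
\]
\end{lemma}

\subsection{Sampling and scaling matrices}

Let $Q$ have $k\ge1$ orthonormal columns and let $p_i:=\|Q^Te_i\|^2/k$ be its
normalized leverage scores. An {\em $l$-sample for $Q$} is a matrix $S$ with
$l$ independent rows, each equal to $e_i^T/\sqrt{lp_i}$ with probability
$p_i$ (see \cite{DMM08}). It satisfies
\begin{equation}\label{esamp}
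\EE\,S^TS\preceq I,\qquad \EE\,S^TSQ=Q,\qquad
\EE\,(S^TS-I)QQ^T(S^TS-I)\preceq\frac klI .
\end{equation}
Indeed, $\EE\,S^TS=\sum_{p_i>0}e_ie_i^T$, and $S^TSQ$ is the average of $l$
independent copies of $Y=e_ie_i^TQ/p_i$, for which $\EE\,Y=Q$ and
$\EE\,YY^T\preceq kI$. The matrix Chernoff bound
\cite[Thm.~1.1 and Remark~5.3]{T12} gives
\begin{equation}\label{echern}
{\rm Prob}\{Q^TS^TSQ\succeq I/2\}\ge1-ke^{-l/(8k)} .
\end{equation}
Every sample in our algorithms uses fresh random bits.

\section{Initialization}\label{sinit}

\subsection{An LRA within a constant factor from optimal}\label{scrude}

\begin{algorithm}\label{acrude} A crude LRA.
\begin{description}
\item[{\sc Input:}] $M$, $A$, and $\delta$.
\item[{\sc Computations:}] ~
\begin{enumerate}
\item Let $K:=\lceil\log_4(1000r)\rceil$. Draw
$\lceil4\kappa^2r\rceil$-samples $S_1,\dots,S_K$ for $A$ and stack the
matrices $2^{(k-K)/2}S_k$, $k=1,\dots,K$, into a matrix $S$.
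\item Let $Q$ consist of $r':=\min\{2r,n\}$ top right singular vectors of $SM$.
\item Draw a $\lceil8r'\ln(100r')\rceil$-sample $\tilde S$ for $Q$ and let
$L:=M\tilde S^T(Q^T\tilde S^T)^+Q^T$.
\end{enumerate}
\item[{\sc Output:}] $L$, of rank at most $2r$, in factored form.
\end{description}
\end{algorithm}

\begin{lemma}\label{lcrude}
Alg.~\ref{acrude} reads $O(r\log2r)$ rows and columns. With probability at
least $0.95$,
\begin{equation}\label{ecrude}
\|M-L\|_F^2\lesssim\opt .
\end{equation}
\end{lemma}

\begin{proof}
The matrices $F_k:=I-U^TS_k^TS_kW_A$ are independent, and
$\EE\,F_kF_k^T\preceq I/4$ by (\ref{ewarm}) and (\ref{esamp}). Let
$G_k:=F_{k+1}\cdots F_K$ and $G_K:=I$. Then
$\EE\,G_kG_k^T\preceq4^{k-K}I$, and $G_k$ is independent of $S_k$. Stack the
matrices $2^{(K-k)/2}S_kW_AG_k$ into a matrix $Y$. Then
\[
U^TS^TY=\sum_{k=1}^K(I-F_k)G_k=I-G_0,
\]
and consequently
\begin{equation}\label{egolf}
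(I-G_0)^TU^TM=Y^TSM-Y^TSE .
\end{equation}
From (\ref{ewarm}) and (\ref{esamp}) we obtain
\[
\EE\|G_0\|_F^2\le10^{-3},\quad \EE\|Y\|_F^2\le2\kappa^2r,\quad
\EE\|SE\|_F^2\le2\,\opt,\quad \EE\|Y^TSE\|_F^2\le5\kappa^2\opt .
\]
The last bound follows by Minkowski's inequality from
$\EE\|E^TS_k^TS_kW_AG_k\|_F^2\le4^{k-K}(\kappa^2+\frac14)\opt$.
By Markov's inequality, with probability at least $0.98$ we have
$\|G_0\|\le1/2$, while the three other quantities exceed the displayed bounds
by at most a factor of 200. Moreover,
\[
\|SM(I-P_Q)\|=\sigma_{2r+1}(SM)\le\sigma_{r+1}(SE)\le\|SE\|_F/\sqrt r .
\]
Multiply (\ref{egolf}) by $I-P_Q$ and deduce that on the above event
\[
\|M(I-P_Q)\|_F\le\|E\|_F+2\|Y\|_F\|SE\|_F/\sqrt r+2\|Y^TSE\|_F
\lesssim\sqrt{\opt}.
\]

By (\ref{echern}), $G:=Q^T\tilde S^T\tilde SQ\succeq I/2$ with probability at
least $0.99$, and then
\[
L-MP_Q=M(I-P_Q)(\tilde S^T\tilde S-I)Q\,G^{-1}Q^T .
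\]
If $\tilde S$ has $l$ rows, then (\ref{esamp}) and Markov's inequality give
$\|L-MP_Q\|_F^2\le400(r'/l)\|M(I-P_Q)\|_F^2$ outside a further event of
probability at most $0.01$.
\end{proof}

From now on until the proof of Thm.~\ref{tmain}, we fix $L$ satisfying
(\ref{ecrude}) and assume that $\opt>0$, so that $\mu>0$.

\subsection{Sampled products}\label{sprod}

Let $Q\in\RR^{m\times k}$ have orthonormal columns and let $b$ be a positive
integer. Draw a $kb$-sample $S$ for $Q$ and define
\[
M^T\odot_bQ:=L^TQ+(M-L)^TS^TSQ .
\]
This reads at most $kb$ rows of $M$. By (\ref{esamp}) and (\ref{ecrude}),
conditionally on all earlier computations,
\begin{equation}\label{enoise}
M^T\odot_bQ=M^TQ+\Xi,\qquad \EE\,\Xi=0,\qquad \EE\|\Xi\|_F^2\lesssim\opt/b .
\end{equation}
We call $\Xi$ the {\em noise} of the product. Define $M\odot_bQ$ for
$Q\in\RR^{n\times k}$ symmetrically, by reading columns. For $k=0$ both
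products are empty.

\subsection{Dominant singular vectors}\label{sdom}

Call an index $i$ {\em dominant} if $\sigma_i>2\kappa\mu$, and let
$U_d\Sigma_dV_d^T$ be the (possibly empty) part of the SVD with these
indices. We treat it separately in order to avoid any dependence on
$\sigma_1/\sigma_r$. Write $q:=\lceil\log_2(1/\epsilon)\rceil$.

\begin{algorithm}\label{adom} Approximation of the dominant singular vectors.
\begin{description}
\item[{\sc Input:}] $M$, $A$, $L$, and $\epsilon$.
\item[{\sc Initialization:}] $X_0:=A$ and $B:=M^T\odot_{2^q}A$.
\item[{\sc Computations:}] {\bf FOR} $k=1,\dots,q$ {\bf DO:}
\begin{enumerate}
\item $Y_k:=\orth([B~~M^T\odot_{2^k}X_{k-1}])$.
\item Let $X_k$ consist of $r$ top left singular vectors of
$(M\odot_{2^k}Y_k)Y_k^T$.
\end{enumerate}
\item[{\sc Output:}] $X:=X_q$.
\end{description}
\end{algorithm}

\begin{lemma}\label{ldom}
Alg.~\ref{adom} reads $O(r/\epsilon)$ rows and columns, and the value
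$x:=\|(I-P_X)U_d\Sigma_d\|_F$ satisfies $\EE\,x^2\lesssim\epsilon\,\opt$.
\end{lemma}

\begin{proof}
The cost is $O(r2^q)$. Let $\Xi_0$ be the noise of $B$, and let $\Xi_k$ and
$\Xi_k'$ be the noises in steps 1 and 2. Fix $k$ and write $P:=P_{X_k}$,
$P':=P_{Y_k}$,
\[
x_k:=\|(I-P)U_d\Sigma_d\|_F,\qquad y_k:=\|(I-P')V_d\Sigma_d\|_F .
\]
Since $(I-P')B=0$, we have
\begin{equation}\label{edefl}
(I-P')M^T=(I-P')(E_1+E_2),\quad E_1:=E^T(I-W_AU^T),\quad
E_2:=-\Xi_0(U^TA)^{-1}U^T .
\end{equation}
Here $\|E_1\|\le\kappa\mu$, $\|E_1\|_F\le\kappa\sqrt{\opt}$, and
$\|E_2\|_F\le\kappa\|\Xi_0\|_F$. Step 1 ensures that
\[
(I-P')V_d\Sigma_d=(I-P')M^T(I-P_{X_{k-1}})U_d-(I-P')\Xi_kX_{k-1}^TU_d .
\]
Apply (\ref{edefl}), its transpose, and the bound
$\|\Sigma_d^{-1}\|\le1/(2\kappa\mu)$ to obtain
\begin{equation}\label{ey}
\begin{split}
y_k&\le\tfrac12x_{k-1}+\kappa\|\Xi_0\|_F+\|\Xi_k\|_F,\\
\|M(I-P')V_d\|_F&\le\min\{\tfrac12y_k,\ \kappa\sqrt{\opt}\}+\kappa\|\Xi_0\|_F .
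\end{split}
\end{equation}

Step 2 uses the matrix $MP'+\Xi_k'Y_k^T$. Lower to $\mu$ each of its singular
values that has index above $r$ and exceeds $\mu$. Since
$\sigma_{r+1}(MP')\le\mu$, Mirsky's inequality shows that the result is
$N=MP'+F$ with $\|F\|_F\le2\|\Xi_k'\|_F$. Let $H:=(I-P)N$ and
$P'':=P_{H^T}$. Then $\|H\|\le\mu$, $P''\preceq P'$, and $NP''=H$. Hence
\begin{align*}
(I-P)U_d\Sigma_d&=(I-P)M(I-P')V_d+HP''V_d-(I-P)FV_d,\\
P''V_d\Sigma_d&=H^T(I-P)U_d-P''F^TU_d .
\end{align*}
The second equation gives $\|P''V_d\Sigma_d\|_F\le x_k/2+\|F\|_F$. The first
one then gives $x_k\le\|M(I-P')V_d\|_F+x_k/4+\frac32\|F\|_F$, so that
\[
x_k\le\tfrac43\|M(I-P')V_d\|_F+4\|\Xi_k'\|_F .
\]
Combine this with (\ref{ey}) and (\ref{enoise}). For
$\bar x_k:=(\EE\,x_k^2)^{1/2}$ we obtain $\bar x_1\lesssim\sqrt{\opt}$ and
$\bar x_k\le\bar x_{k-1}/3+O(2^{-k/2}\sqrt{\opt})$. Therefore
$\bar x_q^2\lesssim2^{-q}\opt$.
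\end{proof}

\section{Sampled ALS iterations}\label{sals}

An exact ALS step maps $\range(Q)$ to $\range(M^TQ)$ or to $\range(MQ)$. We
replace these products with sampled ones and stop at a random time.

\begin{algorithm}\label{aals} A run of sampled ALS iterations.
\begin{description}
\item[{\sc Input:}] A matrix $Q_0$ with orthonormal columns in $\RR^m$ and
positive integers $t$ and $b$.
\item[{\sc Initialization:}] Choose $k_*$ uniformly from
$\{2t,2t+2,\dots,4t-2\}$.
\item[{\sc Computations:}] {\bf FOR} $k=0,\dots,k_*-1$ {\bf DO:}

$Q_{k+1}:=\orth(M^T\odot_bQ_k)$ for even $k$, and
$Q_{k+1}:=\orth(M\odot_bQ_k)$ for odd $k$.
\item[{\sc Output:}] The subspace $\range(Q_{k_*})$ of $\RR^m$.
\end{description}
\end{algorithm}

In the next lemma $\bar T$ is the error of the exact iterations, $\Delta$ is
the error caused by noise, and $d$ counts the lost directions. The noise is
not assumed to be small.

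\begin{lemma}\label{ltrack}
Let $\range(Q_0)$ contain the columns of $U+T$, where $U^TT=0$ and
$\|T\|\le\kappa$. Fix $1\le s\le r$. Let $U_{(s)}$ and $T_{(s)}$ consist of
the first $s$ columns of $U$ and $T$, and let
\[
\Sigma_{(s)}:=\diag(\sigma_1,\dots,\sigma_s),\qquad
\bar T:=(MM^T)^{k_*/2}\,T_{(s)}\Sigma_{(s)}^{-k_*}.
\]
Then there are a random integer $d\ge0$, a random orthogonal projector $\Pi$
on $\RR^s$ of rank at least $s-d$, and a random matrix $\Delta$ with
$U_{(s)}^T\Delta=0$ such that the columns of
\[
W:=(U_{(s)}+\bar T+\Delta)\Pi
\]
lie in the output subspace of Alg.~\ref{aals} and
\[
\EE\big(d+\|\Delta\|_F^2\big)\lesssim\frac{t\cdot\opt}{b\mu^2},\qquad
\EE\|\Gamma^{1/2}\Delta\|_F^2\lesssim\frac{\opt}b .
\]
\end{lemma}

\begin{proof}
For the analysis, continue the iterations up to $k=4t$, independently of
$k_*$. Use the bases of left and right singular vectors. In them the matrix
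$M^T$ or $M$ applied at step $k$ is $\diag(\Sigma_{(s)},D)$, where $D$ is
rectangular diagonal with the entries $\sigma_{s+1},\sigma_{s+2},\dots$. The
map $H\mapsto DH\Sigma_{(s)}^{-1}$ increases neither the spectral nor the
Frobenius norm. Let $\bar T_0$ consist of the last $m-s$ rows of $T_{(s)}$
and let $\bar T_{k+1}:=D\bar T_k\Sigma_{(s)}^{-1}$. Write
$G(H):=\left[\begin{smallmatrix}I_s\\H\end{smallmatrix}\right]$ and
$\nu:=\opt/(b\mu^2)$.

Starting with $\Delta_0=0$ and $d_0=0$, we construct $\Delta_k$ and $d_k$,
determined by the first $k$ steps, such that
\begin{equation}\label{einv}
\|\Delta_k\|\le1,\qquad
\dim\{y\in\RR^s:\ G(\bar T_k+\Delta_k)y\in\range(Q_k)\}\ge s-d_k .
\end{equation}
Condition on the first $k$ steps, let $\Xi$ be the noise of the next one, and
write
\[
\Delta':=D\Delta_k\Sigma_{(s)}^{-1},\qquad T':=\bar T_{k+1}+\Delta',\qquad
N:=\Xi\,Q_k^T\,G(\bar T_k+\Delta_k)\Sigma_{(s)}^{-1}.
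\]
Then $\|\Delta'\|\le1$ and $\|T'\|\le\kappa+1$. By (\ref{enoise}),
$\EE\,N=0$ and $\EE\|N\|_F^2\lesssim\nu$. If the vector
$z=G(\bar T_k+\Delta_k)\Sigma_{(s)}^{-1}y$ lies in $\range(Q_k)$, then the
sampled product maps $Q_k^Tz$ to $(G(T')+N)y$. Hence
$(G(T')+N)y\in\range(Q_{k+1})$ for all $y$ in a subspace of codimension at
most $d_k$.

\medskip\noindent{\bf Removal of large noise.}
Obtain $N^\circ$ from $N$ by replacing all singular values above $1/2$ with 0.
Then
\[
\rank(N-N^\circ)\le4\|N\|_F^2,\qquad \|N-N^\circ\|_*\le2\|N\|_F^2 .
\]
Let $N_1$ consist of the first $s$ rows of $N^\circ$, let $H:=[-T'~~I]$, and
let $F:=HN^\circ(I+N_1)^{-1}$. Then
\[
G(T')+N^\circ=G(T'+F)(I+N_1),\qquad F-HN=H(N^\circ-N)-FN_1 .
\]
By the first identity, $G(T'+F)y\in\range(Q_{k+1})$ on a subspace of
codimension at most $d_k+\rank(N-N^\circ)$. Since $\|N_1\|\le1/2$, we have
$\|F\|_F\lesssim\|N\|_F$, and so the second identity gives
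$\|F-HN\|_*\lesssim\|N\|_F^2$. Now use $\EE\,HN=0$ and $\|\Delta'\|\le1$:
\begin{equation}\label{estep}
\EE\|\Delta'+F\|_F^2=\|\Delta'\|_F^2+2\EE\langle\Delta',F-HN\rangle
+\EE\|F\|_F^2\le\|\Delta'\|_F^2+O(\nu).
\end{equation}

\medskip\noindent{\bf Removal of large accumulated errors.}
Let $\Delta'+F$ have $e$ singular values above 1. Replace them with 0 to
obtain $\Delta_{k+1}$, and let $d_{k+1}:=d_k+\rank(N-N^\circ)+e$. The
replacement is a change of rank $e$, and so (\ref{einv}) holds for $k+1$.
Moreover, $e+\|\Delta_{k+1}\|_F^2\le\|\Delta'+F\|_F^2$. Thus (\ref{estep})
implies that
\[
\EE\big(d_{k+1}+\|\Delta_{k+1}\|_F^2\big)\le d_k+\|\Delta_k\|_F^2-f_k+O(\nu),
\qquad f_k:=\|\Delta_k\|_F^2-\|\Delta'\|_F^2\ge0 .
\]

\medskip\noindent{\bf Summation.}
Take full expectations and sum over $k$. This gives
$\EE(d_k+\|\Delta_k\|_F^2)\lesssim t\nu$ for $k\le4t$ and
$\sum_{k<4t}\EE f_k\lesssim t\nu$. Hence $\EE f_{k_*}\lesssim\nu$. Let
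$d:=d_{k_*}$, let
$\Delta:=\left[\begin{smallmatrix}0\\ \Delta_{k_*}\end{smallmatrix}\right]$,
and let $\Pi$ project onto the subspace in (\ref{einv}) for $k=k_*$. Since
$\sigma_i\ge\max\{\mu,\sigma_j\}$ for $i\le s<j$, we conclude by observing that
\[
\mu^2f_{k_*}=\sum_{i\le s<j}\mu^2\Big(1-\frac{\sigma_j^2}{\sigma_i^2}\Big)
\Delta_{ji}^2\ge\sum_{i\le s<j}(\mu^2-\sigma_j^2)_+\Delta_{ji}^2
=\|\Gamma^{1/2}\Delta\|_F^2 .\qedhere
\]
\end{proof}

\section{Iterative refinement of LRA: the algorithm and its analysis}\label{sref}

\subsection{The algorithm}

Let $\tau=8^J\ge1/\gamma$ for an integer $J\ge1$, which we fix in
Sec.~\ref{smain}. Write $h_{-1}:=0$ and
\[
t_j:=\tau/4^j,\qquad h_j:=8^j/\tau,\qquad \alpha_j:=h_{j-1}/2
\qquad(j=0,\dots,J).
\]
Thus $h_jt_j=2^j$, $h_J=1$, and $\alpha_0=0$. Run number $j$ below has length
of order $t_j$ and takes care of the singular values at a relative distance
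of order $h_j$ from $\mu$.

\begin{algorithm}\label{amain} Iterative refinement of LRA.
\begin{description}
\item[{\sc Input:}] $M$, $A_0$, $\delta$, $g$, and $\epsilon$.
\item[{\sc Initialization:}] Compute $L$ and $X$ by Algs.~\ref{acrude} and
\ref{adom}. Let $Z:=L_r$.
\item[{\sc Computations:}] {\bf FOR} $b=2,4,\dots,2^q$ {\bf DO} the following
{\em sweep}:
\begin{enumerate}
\item For $j=0,\dots,J$ apply Alg.~\ref{aals} to $\orth([A~Z])$, $t_j$, and
$3^jb$. Let $\mathcal Q_j$ be its output.
\item Let $\cK_{-1}:=\{0\}$ and
$\cK_j:=\range([A~L~X])+\mathcal Q_0+\dots+\mathcal Q_j$. Compute an
orthonormal basis $O_j$ of the orthogonal complement of $\cK_{j-1}$ in $\cK_j$.
\item Compute, in factored form,
\[
\widehat M:=\sum_{j=0}^JO_j\big(M^T\odot_{b\tau/2^j}O_j\big)^T,\qquad
\Lambda:=\sum_{j=0}^J\alpha_jO_jO_j^T,\qquad \Phi:=(I+\Lambda)^{-1/2}.
\]
\item Replace $Z$ with $Z':=\Phi\,(\Phi\widehat M)_r$.
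\end{enumerate}
\item[{\sc Output:}] $Z$, in factored form.
\end{description}
\end{algorithm}

Run $j$ reads at most $8rb\tau(3/4)^j$ rows and columns, and the $j$th product
in step 3 reads at most $6rb\tau/2^j$ rows. Hence a sweep reads $O(rb\tau)$
rows and columns.

In the next two subsections we study a single sweep, conditionally on $L$,
$X$, and its input $Z$. The value $x$ is that of Lemma~\ref{ldom}.

\subsection{The computed subspace: basic estimates}

\begin{lemma}\label{lspan}
There is a random orthogonal projector $P_*$ of rank $r$, with range in
$\cK_J$, such that $\mathcal E:=\ex(P_*M)+\mu^2\tr(\Lambda P_*)$ satisfies
\[
\EE\,\mathcal E\lesssim\frac{\|Z-M_r\|_F^2}\tau+\frac{\opt}b+x^2 .
\]
\end{lemma}

\begin{proof}
Consider the quadratic form
\[
\Psi:=MM^T-\mu^2(I+\Lambda)=\sum_{i\le r}\lambda_iu_iu_i^T-(\Gamma+\mu^2\Lambda)
\]
on $\cK_J$, whose dimension is at least $r$. Let
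$\zeta_1\ge\zeta_2\ge\cdots$ be its eigenvalues there, and let $P_*$ project
onto the span of $r$ top eigenvectors. At most $r$ of the $\zeta_i$ are
positive, and all of them exceed $-2\mu^2$. Let $c(z)$ be the number of
indices $i\le r$ with $\zeta_i<-z$. By (\ref{eproj}),
$\mathcal E=\sum_{i\le r}(\lambda_i-\zeta_i)=\mathcal E_++\mathcal E_-$, where
\[
\mathcal E_+:=\sum_{i\le r}\lambda_i-\sum_i(\zeta_i)_+,\qquad
\mathcal E_-:=\int_0^{2\mu^2}c(z)\,dz .
\]
We will bound the contribution of run $j$ to either term by $O(\rho_j)$, where
\begin{equation}\label{erho}
\rho_j:=\Big(\frac23\Big)^j\frac{\opt}b+8^je^{-2^j/16}\,\frac{\|Z-M_r\|_F^2}\tau,
\qquad \sum_j\rho_j\lesssim\frac{\opt}b+\frac{\|Z-M_r\|_F^2}\tau .
\end{equation}
We apply Lemma~\ref{ltrack} with the matrix $T$ of Lemma~\ref{lgrow}(b). For
$k\le r$ we have $u_k^T\bar T=0$. For $k>r$ write
$y_k:=\sigma_k^2/\mu^2\in[0,1]$; then in run $j$
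\begin{equation}\label{edecay}
(u_k^T\bar Te_i)^2\le(y_k\mu^2/\sigma_i^2)^{2t_j}(u_k^TTe_i)^2,\qquad
(1-y_k)y_k^{t_j}\le1/t_j\le h_j .
\end{equation}

\medskip\noindent{\bf The term $\mathcal E_+$.}
Let $s_0:=r$. For $j\ge1$ let $s_j$ be the number of indices $i\le r$ with
$\lambda_i>h_{j-1}\mu^2$. Let $W_j$ be the matrix $W$ of Lemma~\ref{ltrack}
for run $j$ and $s=s_j$, and let
\[
\ell_j:=h_j\mu^2\|U_{(s_j)}-W_j\|_F^2+\|\Gamma^{1/2}W_j\|_F^2
\]
(with $\ell_j:=0$ if $s_j=0$). Since $\Gamma U=0$,
\[
\ell_j\le h_j\mu^2(d+2\|\Delta\|_F^2)+2\|\Gamma^{1/2}\Delta\|_F^2
+2\big(h_j\mu^2\|\bar T\|_F^2+\|\Gamma^{1/2}\bar T\|_F^2\big).
\]
The terms with $d$ and $\Delta$ have expectation
$O((h_jt_j+1)\opt/(3^jb))$. For $i\le s_j$ we have
$(\mu^2/\sigma_i^2)^{2t_j}\le(1+h_{j-1})^{-2t_j}\le e^{-h_{j-1}t_j}$. So by
(\ref{edecay}) the expression in the last parentheses is
\[
\mu^2\sum_{k>r,\ i\le s_j}(h_j+1-y_k)(u_k^T\bar Te_i)^2
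\le2h_je^{-h_{j-1}t_j}\mu^2\|T\|_F^2 .
\]
Since $h_{j-1}t_j=2^j/8$ for $j\ge1$, we obtain $\EE\,\ell_j\lesssim\rho_j$.

Now apply Lemma~\ref{lcl} with $H=\Gamma+\mu^2\Lambda$ and the projector onto
$\cK_J$. For a dominant $i$ choose $w_i:=P_Xu_i\in\cK_0$. Then
$\Lambda w_i=0$ and $w_i^T\Gamma w_i\le\mu^2\|u_i-w_i\|^2$. Hence these
indices contribute at most $\sum\sigma_i^2\|u_i-w_i\|^2=x^2$ to the sum in
that lemma.

For any other $i\le r$ let $j\le J$ be maximal with $i\le s_j$, and choose
$w_i:=W_je_i\in\cK_j$. Then $\lambda_i\le4\kappa^2h_j\mu^2$, by maximality
if $j<J$ and because $i$ is not dominant if $j=J$. For $1\le k\le j$ we have
$i\le s_{k-1}$ and $O_k^TW_{k-1}=0$. Therefore
\[
w_i^T\Lambda w_i\le2\sum_{k=1}^j\alpha_k\big(\|O_k^T(w_i-u_i)\|^2+\|O_k^Tu_i\|^2\big)
\le h_j\|u_i-w_i\|^2+\sum_{k=1}^jh_{k-1}\|u_i-W_{k-1}e_i\|^2 .
\]
Sum over $i$ to obtain $\mathcal E_+\lesssim x^2+\sum_j\ell_j$.

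\medskip\noindent{\bf The term $\mathcal E_-$.}
Apply Lemma~\ref{ltrack} to run $j$ again, this time with $s=r$. The subspace
$\range(W)\subseteq\cK_j$ has dimension at least $r-d$. We have
$P_W\preceq WW^T$, because $W=W\Pi$ and $W^TW\succeq\Pi$. Let
$\Gamma_j:=(\Gamma-\alpha_j\mu^2I)_+$. Every unit vector $w\in\cK_j$ satisfies
\[
w^T\Psi w\ge-w^T\Gamma w-\alpha_j\mu^2\ge-w^T\Gamma_jw-h_{j-1}\mu^2 .
\]
By the Courant--Fischer theorem, for $z\ge h_{j-1}\mu^2$ the number $c(z)$ is
at most $d$ plus the number of eigenvalues of $P_W\Gamma_jP_W$ that exceed
$z-h_{j-1}\mu^2$. Consequently
\begin{align*}
\int_{h_{j-1}\mu^2}^{2h_j\mu^2}c(z)\,dz&\le2h_j\mu^2d+\tr(P_W\Gamma_j)\\
&\le2h_j\mu^2d+2\|\Gamma^{1/2}\Delta\|_F^2+2\|\Gamma_j^{1/2}\bar T\|_F^2 .
\end{align*}
Only the indices $k$ with $y_k<1-\alpha_j$ contribute to the last norm. Thus
(\ref{edecay}) gives
$\|\Gamma_j^{1/2}\bar T\|_F^2\le h_je^{-\alpha_jt_j}\mu^2\|T\|_F^2$, where
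$\alpha_jt_j=2^j/16$ for $j\ge1$. So the integral has expectation
$O(\rho_j)$. The intervals of integration for $j=0,\dots,J$ cover
$[0,2\mu^2]$, and (\ref{erho}) completes the proof.
\end{proof}

\subsection{Linear convergence of the sweeps}

\begin{theorem}\label{tsweep}
There is $C_1\ge1$, depending only on $\delta$, such that for every
$\tau=8^J\ge1/\gamma$ the output of a sweep satisfies
\[
\EE\ex(Z')\le C_1\Big(\frac{\ex(Z)}{\gamma\tau}+\frac{\opt}b+x^2+\epsilon\,\opt\Big).
\]
\end{theorem}

\begin{proof}
Write $Z_*:=P_*M$ and
$\pen(Y):=\|\Lambda^{1/2}Y\|_F^2=\sum_j\alpha_j\|O_j^TY\|_F^2$. We first
bound $\pen(Z_*)$. The matrix $M-U_d\Sigma_dV_d^T$ has norm at most
$2\kappa\mu$, its rows are orthogonal to $V_d$, and $\Lambda\preceq I-P_X$.
Hence
\begin{align}
\pen(Z_*)&\le4\kappa^2\mu^2\tr(\Lambda P_*)+\|(I-P_X)P_*U_d\Sigma_d\|_F^2\notag\\
&\le4\kappa^2\mu^2\tr(\Lambda P_*)+2x^2+2\|(I-P_*)U_d\Sigma_d\|_F^2
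\lesssim\mathcal E+x^2 .\label{epen}
\end{align}
The last step uses (\ref{eproj}) and the bound
$\lambda_i\ge\frac34\sigma_i^2$ for dominant $i$.

Let $\Xi_j$ be the noise of the $j$th product in step 3 and let
$\nu_j:=\|\Xi_j\|_F$. For the matrices $Y$ with range in $\cK_J$, the three
functions
\[
\|\Phi^{-1}Y-\Phi\widehat M\|_F^2,\qquad \|\widehat M-Y\|_F^2+\pen(Y),\qquad
\ex(Y)+\pen(Y)-2\sum_j\langle\Xi_j^T,O_j^TY\rangle
\]
differ by constants. The matrix $Z'$ has range in $\cK_J$ and minimizes the
first function subject to $\rank(Y)\le r$. Compare it with $Z_*$:
\begin{equation}\label{ebasic}
\ex(Z')+\pen(Z')\le\ex(Z_*)+\pen(Z_*)+2\sum_{j=0}^J\nu_j\|O_j^T(Z'-Z_*)\|_F .
\end{equation}
The terms with $j\ge1$ contribute at most
$\pen(Z')+\pen(Z_*)+2\sum_{j\ge1}\nu_j^2/\alpha_j$. By Lemma~\ref{lgrow}(a),
the term with $j=0$ contributes at most
\[
\frac{8\nu_0^2}\gamma+\frac\gamma8\|Z'-Z_*\|_F^2
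\le\frac{8\nu_0^2}\gamma+\frac{\ex(Z')+\ex(Z_*)}2+2\epsilon\,\opt .
\]
Substitute these bounds and (\ref{epen}) into (\ref{ebasic}) to obtain
\[
\ex(Z')\lesssim\mathcal E+x^2+\epsilon\,\opt+\frac{\nu_0^2}\gamma
+\sum_{j\ge1}\frac{\nu_j^2}{\alpha_j}.
\]
By (\ref{enoise}), $\EE\,\nu_j^2\lesssim2^j\opt/(b\tau)$. Since
$\gamma\tau\ge1$ and $\alpha_j=8^j/(16\tau)$ for $j\ge1$, the last two terms
have expectation $O(\opt/b)$. It remains to apply Lemma~\ref{lspan} and to
bound $\|Z-M_r\|_F^2$ by Lemma~\ref{lgrow}(a).
\end{proof}

\subsection{Main Theorem: the output error and the cost}\label{smain}

Fix $\tau$ as the least power of 8 that is at least $4C_1/\gamma$.

\begin{theorem}\label{tmain}
For every $0<\delta<1$ there is $C\ge1$ with the following property. Let
$0<\epsilon\le1/2$, $0\le g<1$, and let $(M,A_0)$ be $(\delta,g)$-admissible.
Apply Alg.~\ref{amain} with $\epsilon/C$ in place of $\epsilon$. Then it reads
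\[
O(\cN)=O\Big(r\log2r+\frac r{\epsilon\max\{g,\epsilon\}}\Big)
\]
rows and columns of $M$, uses $O((m+n)r\cN\log2r)$ arithmetic
operations,\footnote{As usual, we charge $O(kl\min\{k,l\})$ operations for
the compact SVD of a $k\times l$ matrix.} and outputs a matrix $Z$ of rank at
most $r$ such that, with probability at least $0.9$,
\[
\|M-Z\|_F^2\le(1+\epsilon)\|M-M_r\|_F^2 .
\]
\end{theorem}

\begin{proof}
First consider the algorithm with the parameter $\epsilon$ itself. Condition
on a matrix $L$ satisfying (\ref{ecrude}). If $\opt=0$, then $L=M$, there is
no noise, and $\range(M)\subseteq\cK_0$; so every sweep outputs $M$.

Otherwise let $a_k$ be the expectation of $\ex(Z)$ after $k$ sweeps. We have
$a_0\lesssim\opt$, because
$\|M-L_r\|_F\le\|M-L\|_F+\|L-M_r\|_F\le2\|M-L\|_F+\|E\|_F$. Since
$\epsilon\le2^{1-q}$, Thm.~\ref{tsweep} and Lemma~\ref{ldom} give
\[
a_k\le a_{k-1}/4+O(2^{-k}\opt),\qquad k=1,\dots,q .
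\]
Hence $a_q\lesssim2^{-q}\opt\le\epsilon\,\opt$. By Markov's inequality and
Lemma~\ref{lcrude}, for some $C=C(\delta)\ge1$ we have
$\ex(Z)\le C\epsilon\,\opt$ with probability at least $0.95^2>0.9$.

The initialization reads $O(r\log2r+r/\epsilon)$ rows and columns, and the
sweeps read $\sum_bO(rb\tau)=O(r/(\epsilon\gamma))$. The sampled products and
the subsequent orthogonalizations cost $O((m+n)r)$ operations per sample.
Alg.~\ref{acrude} costs $O((m+n)r^2\log^22r)$. The remaining work of a sweep
costs $O((m+n)r^2J^2)=O((m+n)r^2\tau)$, because $\dim\cK_J=O(rJ)$. Replacing
$\epsilon$ with $\epsilon/C$ increases $\cN$ by at most a factor of $C^2$.
\end{proof}

\begin{corollary}\label{cdist}
Let $(M,A_0)$ be $(\delta,g)$-admissible with $g>0$ and $\sigma_{r+1}>0$.
Let $0<\epsilon\le1/2$ and $0<\xi<1$. By reading
$O\big((r\log2r+r/(g^2\epsilon))\log(2/\xi)\big)$ rows and columns one can
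compute $\widehat A\in\RR^{m\times r}$ such that
$\dist(\widehat A,U)\le3\theta\sqrt\epsilon$ with probability at least $1-\xi$.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{tmain} with accuracy $g\epsilon$. Let $Q$ have $r$
orthonormal columns whose span contains $\range(Z)$. In the case of success,
(\ref{eproj}) gives
\[
g\epsilon\,\opt\ge\ex(P_QM)\ge\tr(P_Q\Gamma)
\ge(\sigma_r^2-\sigma_{r+1}^2)\dist(Q,U)^2\ge g\sigma_{r+1}^2\dist(Q,U)^2,
\]
that is, $\dist(Q,U)\le\theta\sqrt\epsilon$. Repeat the computation
independently an odd number $O(\log(2/\xi))$ of times, so that a majority of
the trials succeed with probability at least $1-\xi$. Output a matrix $Q$
whose median distance to all the computed matrices is minimal. This median is
at most $2\theta\sqrt\epsilon$, and so the output lies within
$2\theta\sqrt\epsilon$ from the result of a successful trial.
\end{proof}

\begin{remark}
The algorithm of \cite{LP} can output a CUR approximation, spanned by sampled
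columns and rows of $M$. To obtain this form, apply step 3 of
Alg.~\ref{acrude} with $O(r\log2r+r/\epsilon)$ samples, first to $M^T$ and
$\range(Z)$ and then to $M$ and the row space of the resulting approximation
of $M$. By the last paragraph of the proof of Lemma~\ref{lcrude}, each
application increases the squared error by at most a factor of $1+\epsilon$
with probability at least $0.98$.
\end{remark}

\section{Hard inputs for superfast refinement}\label{slow}

\begin{theorem}\label{tlow}
For every $0<\delta<1$ there is $c>0$ with the following property. Let
$0<\epsilon\le\delta^2/3200$, $0\le g\le1/2$, and $n\ge m\ge4\cN$. Suppose
that a randomized algorithm is given $A_0$, adaptively reads at most $\chi$
entries of $M$, and achieves (\ref{egoal}) with probability at least $0.9$
for every $(\delta,g)$-admissible pair. Then $\chi\ge c\,n\cN$.
\end{theorem}

\begin{proof}
We define two distributions of admissible pairs, one for each term of $\cN$.
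For either distribution we may assume, by averaging, that the algorithm is
deterministic. In both cases we fix disjoint {\em blocks} $I_1,\dots,I_r$ of
$p$ rows each. The $k$th column $a_k$ of $A_0$ is the normalized indicator
vector of $I_k$. The first $r$ columns of $M$ form $A_0$, and all entries not
specified below are 0.

\medskip\noindent{\bf The term $r/(\epsilon\gamma)$.}
Let
\[
h:=\max\{g,1600\epsilon/\delta^2\}\le\tfrac12,\qquad \beta:=1-h,\qquad
p:=\lfloor1/(200\epsilon h)\rfloor,\qquad \eta:=p^{-1/2}.
\]
Then $\gamma\le h\lesssim\gamma$, $200\epsilon h\le\eta^2\le400\epsilon h$,
and $\eta/h\le\delta/2$. Choose uniformly and independently rows
$i_k\in I_k$, signs $s_k=\pm1$, and a sequence of distinct columns
$j_1,\dots,j_r>r$. Put the {\em hidden entry} $s_k\beta$ at $(i_k,j_k)$.

Up to permutations and zero rows and columns, $M$ is the direct sum of the
$p\times2$ matrices $[a_k~~s_k\beta e_{i_k}]$. They share their two singular
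values $\sigma\ge1$ and $\sigma'\le\beta$. Hence
$\sigma_{r+1}\le(1-h)\sigma_r$ and $\opt\le r$. The top right singular vector
of the $k$th summand is $(\cos\phi,\,s_k\sin\phi)$, where $0<\phi<\pi/4$ and
\[
\frac\eta{2h}\le\tan2\phi=\frac{2\beta\eta}{1-\beta^2}\le\frac{2\eta}h\le\delta .
\]
Thus $\eta^2/(32h^2)\le\sin^2\phi\le\delta^2/4$. The top left singular vector
is $(a_k\cos\phi+\beta e_{i_k}\sin\phi)/\sigma$. So
$\dist(A_0,U)\le\sin\phi\le\delta$, and the pair is admissible.

Suppose that $\chi\le rnp/2000$. Given the other hidden entries, the position
$(i_k,j_k)$ is uniform among at least $np/2$ positions, and the queries do not
depend on it until it is hit. So it is among the first $np/100$ queries to
block $k$ with probability at most $1/50$. At most $r/20$ blocks receive more
queries than that. Hence the expected number of unread hidden entries is at
least $0.9r$.

If the $k$th hidden entry is unread, then changing its sign leaves it unread,
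preserves $Z$, and negates the column $M_re_{j_k}$, whose norm is
$\sigma\sin\phi$. For at least one of the two signs we therefore have
$\|(Z-M_r)e_{j_k}\|\ge\sin\phi$. The number of indices $k$ satisfying this
inequality has expectation at least $0.45r$, and so it is at least $r/4$ with
probability above $1/4$. In that case, if $\rank(Z)\le r$, then
Lemma~\ref{lgrow}(a) with $h$ in place of $g$ gives
\[
\ex(Z)\ge h\cdot\frac r4\cdot\frac{\eta^2}{32h^2}\ge\frac{200}{128}\,\epsilon r
>\epsilon\,\opt .
\]
This contradicts the assumed probability of success. Hence
$\chi>rnp/2000\gtrsim nr/(\epsilon\gamma)$.

\medskip\noindent{\bf The term $r\log2r$.}
We may assume that $r$ exceeds any constant depending on $\delta$, since
otherwise the first bound suffices. Let $c_0:=\lceil4/\delta^2\rceil$,
$z:=\lfloor(\log_2r)/(2c_0)\rfloor\ge1$, and $p:=c_0z$, so that
$2^p\le\sqrt r$. Make every block {\em active} independently with probability
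$1/2$. For each active block choose, uniformly and independently, a column
$j_k>r$ and $p-z$ of its rows, and put the value $4\sqrt r$ in these positions.

Obtain $\tilde A$ from $A_0$ by replacing $a_k$, for every active $k$, with
the normalized indicator vector of these $p-z$ rows. All but the first $r$
columns of $M$ lie in $\range(\tilde A)$. Hence
\[
\|(I-P_{\tilde A})M\|=\dist(A_0,\tilde A)\le\sqrt{z/p}\le\delta/2 .
\]
Since $\sigma_r\ge1$, it follows that $\sigma_{r+1}\le\sigma_r/2$ and
$\dist(\tilde A,U)\le\delta/2$. So the pair is admissible. Moreover,
$\opt\le\|(I-P_{\tilde A})A_0\|_F^2\le r/4$. Thus an output satisfying
(\ref{egoal}) approximates every entry within $\sqrt r$ and identifies the
set of active blocks.

Suppose that $\chi\le rnz/48$. Call a block {\em quiet} if it receives at most
$nz/4$ queries and none of them returns $4\sqrt r$. At most $r/12$ blocks
receive more queries. With probability tending to 1 as $r\to\infty$, at least
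$r/3$ blocks are inactive, and then at least $r/4$ blocks are quiet.

Condition on all queries and answers. The blocks remain independent, because
each answer constrains a single block. In a quiet block, at least half of the
columns $j>r$ received at most $z$ queries. So the answers in that block have
likelihood at least $\frac12\binom pz^{-1}\ge1/(2\sqrt r)$ if it is active,
and likelihood 1 if it is not. Its conditional probability of being active is
therefore between $1/(3\sqrt r)$ and $1/2$. Given $r/4$ quiet blocks, the
output identifies the active set with probability at most
$(1-1/(3\sqrt r))^{r/4}$, which tends to 0. This contradiction shows that
$\chi>rnz/48\gtrsim nr\log2r$.
\end{proof}

\section{Conclusions}\label{sconc}

An initial subspace at any fixed distance below 1 from the top singular space
is enough for superfast near-optimal LRA of an arbitrary matrix. A gap only
lowers the cost, from order of $r/\epsilon^2$ to order of $r/(\epsilon g)$
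rows and columns, on top of an unavoidable term of order $r\log2r$.

We have not optimized our constants, which are large, and we report no
numerical tests. The algorithm takes $\delta$ and $g$ as inputs, although
$g=0$ is always valid. We leave open the optimal dependence on $\delta$ as
$\delta\to1$, the exact complexity for $m\gg n$, and the corresponding
problem in the spectral norm.

\appendix
\section{Proof of Lemma \ref{lcl}}\label{app}

We adapt the argument of \cite[Thm.~3.1]{CL26} to a subspace. It relies on
Gao's union bound \cite{G15} (see also \cite{OV22}): for orthogonal projectors
$\Pi_1,\dots,\Pi_k$ and a unit vector $v$,
\begin{equation}\label{egao}
a:=1-\|(I-\Pi_k)\cdots(I-\Pi_1)v\|^2\le4\sum_j\|\Pi_jv\|^2 .
\end{equation}
To verify it, let $v_0:=v$ and $v_j:=(I-\Pi_j)v_{j-1}$. Then
$a=\sum_j\|\Pi_jv_{j-1}\|^2$, and
\[
a\le2(1-v^Tv_k)=2\sum_j(\Pi_jv)^T\Pi_jv_{j-1}
\le2\Big(a\sum_j\|\Pi_jv\|^2\Big)^{1/2}.
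\]

Let $f_1,f_2,\dots$ be an orthonormal basis of $\range(P)$ made up of
eigenvectors of $PHP$, with eigenvalues $\phi_l\ge0$. Give $u_i$ the weight
$\lambda_i$ and $f_l$ the weight $\phi_l$. List all these vectors as
$z_1,z_2,\dots$ in non-increasing order of weights. Define
\[
R_1:=P,\qquad R_{k+1}:=(I-z_kz_k^T)R_k,\qquad y_k:=R_k^Tz_k .
\]
Since $y_ky_k^T=R_k^TR_k-R_{k+1}^TR_{k+1}$, we have
$\sum_ky_ky_k^T\preceq P$. Apply (\ref{egao}) to $v=z_k$ and the projectors
$I-P$, $z_1z_1^T,\dots,z_{k-1}z_{k-1}^T$, $I-z_kz_k^T$. This gives
\[
(y_k^Tz_k)^2\ge1-4\pi_k,\qquad
\pi_k:=\|(I-P)z_k\|^2+\sum_{j<k}(z_j^Tz_k)^2 .
\]
Let $F$ be the sum of $y_ky_k^T$ over the positions $k$ of the vectors $u_i$
in the list. Then $0\preceq F\preceq P$. Furthermore,
$u_i^TFu_i\ge1-4\pi_k$ if $u_i$ has position $k$, and $f_l^TFf_l\le4\pi_k$ if
$f_l$ has position $k$. Each of the two families is orthonormal, and so
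\begin{align*}
\tr\big((P\Psi P)_+\big)\ge\tr(F\Psi)
&=\sum_i\lambda_iu_i^TFu_i-\sum_l\phi_lf_l^TFf_l\\
&\ge\sum_i\lambda_i-4\sum_i\Big(\lambda_i\|(I-P)u_i\|^2
+\sum_l\min\{\lambda_i,\phi_l\}(f_l^Tu_i)^2\Big).
\end{align*}
Finally, $(I-P)u_i=(I-P)(u_i-w_i)$ and
\[
\min\{\lambda_i,\phi_l\}(f_l^Tu_i)^2
\le2\lambda_i\big(f_l^T(u_i-w_i)\big)^2+2\phi_l(f_l^Tw_i)^2 .
\]
Hence the $i$th expression in parentheses is at most
$2\lambda_i\|u_i-w_i\|^2+2w_i^THw_i$. \qed

\begin{thebibliography}{GKTY26}
\bibitem[AL17]{AL17} Z. Allen-Zhu, Y. Li, First efficient convergence for
streaming $k$-PCA: a global, gap-free, and near-optimal rate, FOCS 2017.
arXiv:1607.07837.
\bibitem[BCW20]{BCW20} A. Bakshi, N. Chepurko, D. P. Woodruff, Robust and
sample optimal algorithms for PSD low-rank approximation, FOCS 2020.
arXiv:1912.04177.
\bibitem[BJS15]{BJS15} S. Bhojanapalli, P. Jain, S. Sanghavi, Tighter
low-rank approximation via sampling the leveraged element, SODA 2015.
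arXiv:1410.3886.
\bibitem[BMR26]{BMR26} R. Bhattacharjee, C. Musco, D. Rutkowski, Sublinear
time eigenvector approximation via column sampling, arXiv:2608.00840.
\bibitem[CD13]{CD13} J. Chiu, L. Demanet, Sublinear randomized algorithms for
skeleton decompositions, SIAM J. Matrix Anal. Appl. 34 (2013). arXiv:1110.4193.
\bibitem[CL26]{CL26} H.-C. Cheng, P.-C. Liu, Multiple quantum hypothesis
testing: one-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.
\bibitem[CP19]{CP19} X. Chen, E. Price, Active regression via linear-sample
sparsification, COLT 2019.
\bibitem[CY24]{CY24} A. Cortinovis, L. Ying, A sublinear-time randomized
algorithm for column and row subset selection based on strong rank-revealing
QR factorizations, arXiv:2402.13975.
\bibitem[DMM08]{DMM08} P. Drineas, M. W. Mahoney, S. Muthukrishnan,
Relative-error CUR matrix decompositions, SIAM J. Matrix Anal. Appl. 30 (2008).
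\bibitem[DWH22]{DWH22} M. Derezi\'nski, M. K. Warmuth, D. Hsu, Unbiased
estimators for random design regression, J. Mach. Learn. Res. 23 (2022).
arXiv:1907.03411.
\bibitem[G11]{G11} D. Gross, Recovering low-rank matrices from few
coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011).
\bibitem[G15]{G15} J. Gao, Quantum union bounds for sequential projective
measurements, Phys. Rev. A 92 (2015), 052331.
\bibitem[GKTY26]{GKTY26} A. Gu, S. Kumar, K. Tian, C. Yang, Gap-free
streaming PCA beyond rank-one updates: near-optimal rates and applications to
differential privacy, arXiv:2609.26508.
\bibitem[HNW21]{HNW21} D. Huang, J. Niles-Weed, R. Ward, Streaming $k$-PCA:
efficient guarantees for Oja's algorithm, beyond rank-one updates, COLT 2021.
arXiv:2102.03646.
\bibitem[HP14]{HP14} M. Hardt, E. Price, The noisy power method: a meta
algorithm with applications, NIPS 2014. arXiv:1311.2495.
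\bibitem[LP]{LP} Q. Luan, V. Y. Pan, Superfast iterative refinement of low
rank approximation of a matrix based on the ALS method and random sampling,
arXiv:1906.04929.
\bibitem[MW17]{MW17} C. Musco, D. P. Woodruff, Sublinear time low-rank
approximation of positive semidefinite matrices, FOCS 2017.
\bibitem[OV22]{OV22} R. O'Donnell, R. Venkateswaran, The quantum union bound
made easy, SOSA 2022.
\bibitem[PLG]{PLG} V. Y. Pan, Q. Luan, S. Go, Iterative refinement and
oversampling for low rank approximation, arXiv:1906.04223.
\bibitem[T12]{T12} J. A. Tropp, User-friendly tail bounds for sums of random
matrices, Found. Comput. Math. 12 (2012).
\bibitem[W72]{W72} P.-\AA. Wedin, Perturbation bounds in connection with
singular value decomposition, BIT 12 (1972).
\end{thebibliography}
\end{document}
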